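# On the optimal convergence of estimates of the second fundamental form without density or reach assumptions

Claude

*Autonomous unpublished manuscript*

We determine how fast the second fundamental form of a $d$-dimensional $C^s$ manifold can be estimated from a possibly corrupted point cloud whose distribution need not have a density. The convergence theorem of [Kim et al., 2013] and the rate $(\log n/n)^{(s-2)/d}$ of [Aamari and Levrard, 2019] require a density bounded away from zero and infinity on an embedded manifold. We assume only that balls of radius $r$ have probability $O(r^\alpha)$. The manifold may cross itself, and an adversary may delete points, move them slightly, and add a majority of outliers. Estimation is then possible exactly when $\alpha>d-1$, and we find the minimax rate up to constant factors. For $\alpha=d$ and unmoved points, it is $n^{-(s-2)/d}$ at a typical point.

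**A toy example.** Consider a surface in $\mathbb R^3$ that is the graph of a function $f(u_1,u_2)$ with Lipschitz Hessian. Draw $u_2$ uniformly from an interval, and draw $u_1$ independently from the natural measure on a self-similar Cantor set of dimension $\theta$. For $\theta<1$ there is no density, so neither of the results above applies. In the limiting case $u_1\equiv0$, the graphs of $f$ and $f+u_1^2$ generate the same data. For every $\theta>0$, however, Theorem 1 gives a polynomial rate (Table 1). It holds even if an adversary planted 99 of every 100 observed points.

| $\theta$ | $1$ | $3/4$ | $1/2$ | $1/4$ | $0$ |
|---|---|---|---|---|---|
| Error | $n^{-1/2}$ | $n^{-9/20}$ | $n^{-3/8}$ | $n^{-1/4}$ | not identifiable |

Table 1: Guaranteed error at a typical genuine point for $d=2$, $s=3$, $\alpha=1+\theta$ (see Eq. 4).

## 1 Problem statement & proof outline

Fix $1\le d<D$, a real $s>2$, and $L\ge1$, and put $k=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of $f,\nabla f,\dots,\nabla^kf$ and the $(s-k)$-Hölder constant of $\nabla^kf$. Thus $s=3$ means a Lipschitz Hessian. Tensors carry the operator norm.

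A *sheet* is a set $\Gamma=\Phi(\mathbb R^d)$ with $\Phi(u)=O(u,f(u))$, where $O$ is an orthogonal matrix and $f:\mathbb R^d\to\mathbb R^{D-d}$ satisfies $\|f\|_{C^s}\le L$. We extend its second fundamental form $\mathrm{II}_\Gamma(x)$ to $\mathbb R^D\times\mathbb R^D$ by projecting both arguments onto $T_x\Gamma$.

Let $\mathcal P_\alpha$ be the class of distributions $P$ on the unit ball of $\mathbb R^D$ that are concentrated on a union of $J$ sheets and satisfy
$$P(\mathcal B(x,r))\le Ar^\alpha\qquad\text{for all }x\text{ and }r.\tag{1}$$
The sheets may cross, touch or nearly coincide. After rescaling, this covers all compact immersed $C^s$ manifolds, with or without boundary. Unless stated otherwise, $d-1<\alpha\le d$. The target $\mathrm{II}(x)$ is then $P$-almost everywhere independent of the choice of sheets (Sec. 3). Constants $c,C>0$ depend only on $d,D,s,L,J,\alpha,A$.

Let $X_1,\dots,X_n$ be independent with law $P$. A *corruption* retains an arbitrary set $\mathcal I$ of indices, replaces each retained $X_i$ by a point $Y_i$ with $|Y_i-X_i|\le\sigma$, and adds at most $m$ arbitrary points. It may depend on $P$, on the whole sample and on further randomness. An estimator sees the unlabeled cloud and returns a tensor at each of its points. Its loss at accuracy $\lambda$ is
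$$\mathcal E(\lambda)=\frac1n\#\{i\in\mathcal I:\|\widehat{\mathrm{II}}(Y_i)-\mathrm{II}(X_i)\|>\lambda\}.$$
Define
$$\theta=\alpha-d+1,\qquad\kappa=\frac{s\theta}{2(d-1)+s\theta},\qquad d_*=d+\frac{2(d-1)(1-\theta)}{s\theta},\tag{2}$$
$$\Psi(\lambda)=\big(n\lambda^{d_*/(s-2)}\big)^{-\kappa}+\lambda^{-1/(s-2)}(\sigma/\lambda)^{\theta/2}.\tag{3}$$

**Theorem 1.** *Let $d\ge2$. There is an estimator, using only $d,s,L,J,\sigma$, with the following property. For all $P\in\mathcal P_\alpha$ and $0<\lambda\le1$, with probability at least $1-e^{-n\Psi(\lambda)}$, simultaneously for all corruptions,*
$$\mathcal E(\lambda)\le C\Big(\Psi(\lambda)+\sqrt{\tfrac mn\Psi(\lambda)}\Big).$$

Put
$$\lambda_n=n^{-(s-2)/d_*}+\sigma^{(s-2)/(s-2+2/\theta)}.\tag{4}$$
Then $\Psi(t\lambda_n)\le2t^{-1/(s-2)}$ for $t\ge1$. Hence, if $m=O(n)$, the error is $O(\lambda_n)$ outside any prescribed small fraction of the sample. If $\sigma=0$, consistency persists for $m=o(n^{1+\kappa})$.

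For uncorrupted data on an embedded manifold there is also an explicit estimator with no bandwidth. Let $M$ be a compact $d$-dimensional $C^s$ submanifold in the unit ball, possibly with boundary. Take $L$ so large that $M\cap\mathcal B(x,1/L)$ lies in a sheet for each $x\in M$. Given $x\in M$, select $d$ of the $D$ coordinates and write $z-x=(z',z'')$ accordingly. Over polynomial maps $q:\mathbb R^d\to\mathbb R^{D-d}$ of degree at most $k$ with $q(0)=0$, solve the linear program
$$\min t\quad\text{subject to}\quad|\text{coefficients of }q|\le t,\qquad|X_i''-q(X_i')|_\infty\le t|X_i-x|^s\ \ (i\le n).\tag{5}$$
Keep the selection with the smallest $t$. Let $\widetilde{\mathrm{II}}(x)$ be the second fundamental form at $x$ of the graph $z''=q(z')$.

**Theorem 2.** *Let $d\ge1$ and let $P$ be any distribution on $M$.*

*(a) There is a set $Z$ of $\sigma$-finite $(d-1)$-dimensional Hausdorff measure such that, almost surely, $\widetilde{\mathrm{II}}(x)\to\mathrm{II}_M(x)$ for every $x\in\operatorname{supp}P\setminus Z$.*

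*(b) If $P$ satisfies (1), then for $0<\lambda\le1$,*
$$\Pr\big(\|\widetilde{\mathrm{II}}(X_1)-\mathrm{II}_M(X_1)\|>\lambda\big)\le C\big(n\lambda^{d_*/(s-2)}\big)^{-\kappa}.$$

**Theorem 3.** *Let $d\ge2$, let $A$ exceed a constant depending on $d$, and let $0<\lambda\le c$. The following hold already for $J=1$ and $m=0$.*

*(a) For every estimator, the supremum of $\mathbb E\,\mathcal E(\lambda)$ over $\mathcal P_\alpha$ and all corruptions is at least $c\min\{1,\Psi(\lambda)\}$.*

*(b) With no corruption at all, the supremum over $\mathcal P_\alpha$ is at least $c$ whenever $\lambda\le cn^{-2(s-2)/(d+d_*)}$.*

*(c) If instead $0<\alpha\le d-1$, then $P\in\mathcal P_\alpha$ need not determine $\mathrm{II}$ at any point of its support.*

Since $\Psi\ge n^{-\kappa}$ and $\kappa<1$ for $d\ge2$, we have $e^{-n\Psi}\le C\Psi$. So for $m=0$ the minimax value of $\mathbb E\,\mathcal E(\lambda)$ is of exact order $\min\{1,\Psi(\lambda)\}$, for all $n$, $\sigma$ and $\lambda\le c$. The rate (4) is minimax whenever $m=O(n)$.

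**Relation to earlier work.** [Kim et al., 2013] obtain an $O(\epsilon)$ error from a quadratic fit in an $\epsilon$-ball, under a strong density assumption. The closest result is [Aamari and Levrard, 2019, Theorems 4 and 5]. For noiseless data and integer $s\ge3$, they bound the maximal error over the sample by $(\log n/n)^{(s-2)/d}$ and prove the lower bound $n^{-(s-2)/d}$. They assume two-sided density bounds and a lower bound on the reach. Their Theorem 1 shows that, without the reach bound, uniformly consistent estimation at a prescribed point is impossible.

Our Theorem 1 shows that, at typical points, dropping both the reach and the lower density bound costs nothing in the rate. Under the stronger assumptions, (5) also recovers the earlier noiseless pointwise and uniform rates (Sec. 5). Tangent structure without a reach bound is estimated in weak metrics by [Boricaud and Buet, 2025], for densities bounded above and below. Uniform clutter is treated in [Aamari and Levrard, 2018], for the Hausdorff loss.

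Some questions remain open. For uncorrupted data and $\alpha<d$, we only place the optimal exponent between $(s-2)/d_*$ and $2(s-2)/(d+d_*)$; both are smaller than $(s-2)/d$. We do not claim that the dependence on $m$ is sharp, or that the estimator of Theorem 1 is efficiently computable. Unlike those of Aamari and Levrard, our constants depend on $D$.

**Outline.** A fit with the wrong curvature yields a function that is small on the data but has a large first or second derivative (Sec. 2). The points where this occurs form a quantitatively $(d-1)$-dimensional set (Sec. 3). All such sets fit inside a small family of sets of low probability, so no sheet can pass through many data points with the wrong curvature (Sec. 4). Sections 5 and 6 prove Theorems 2 and 3.

## 2 Bound on $\|\mathrm{II}_F-\mathrm{II}_\Gamma\|$

Let $F(z)=z''-q(z')$, where $(z',z'')$ are orthonormal affine coordinates and $q$ is $C^2$. Write $\mathrm{II}_F(x)$ for the second fundamental form at $x$ of the level set of $F$ through $x$. For a map $g$ on $\mathbb R^d$, put
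$$[g]_u=\max\{\|\nabla g(u)\|,\|\nabla^2g(u)\|\}.$$

**Lemma 1.** *If $x=\Phi(u)$ lies on the sheet $\Gamma$, then*
$$\|\mathrm{II}_F(x)-\mathrm{II}_\Gamma(x)\|\le(1+L+2\|\nabla^2F(x)\|)\,[F\circ\Phi]_u.$$

*Proof.* Put $g=F\circ\Phi$, $G=\nabla F(x)$ and $W=\nabla\Phi(u)$. As $GG^\top\succeq\mathrm{Id}$ and $W^\top W\succeq\mathrm{Id}$, the pseudoinverses $G^+,W^+$ have norm at most one. The tangent projections of $\Gamma$ and of the level set are $\pi=WW^+$ and $\pi'=\mathrm{Id}-G^+G$. They have equal rank, so
$$\|\pi-\pi'\|=\|(\mathrm{Id}-\pi')\pi\|=\|G^+\nabla g(u)W^+\|\le[g]_u.$$
The standard formulas for a parametrized manifold and for a level set give
$$\mathrm{II}_\Gamma-\mathrm{II}_F=(\mathrm{Id}-\pi)\nabla^2\Phi(W^+\cdot,W^+\cdot)+G^+\nabla^2F(\pi'\cdot,\pi'\cdot).$$
By the chain rule,
$$G^+\nabla^2g(W^+\cdot,W^+\cdot)=(\mathrm{Id}-\pi')\nabla^2\Phi(W^+\cdot,W^+\cdot)+G^+\nabla^2F(\pi\cdot,\pi\cdot).$$
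The two right-hand sides differ by at most $(L+2\|\nabla^2F\|)\|\pi-\pi'\|$. □

## 3 Bound on the size of degenerate sets

Let $\Pi$ be the space of real polynomials on $\mathbb R^d$ of degree at most $k$. Covering numbers of zero sets of smooth functions are studied in [Yomdin, 2021]. We need a bound in which each point has its own polynomial. The proof uses a condition from [Martikainen and Orponen, 2018]: a cone at each point meets the set at only boundedly many scales.

**Lemma 2.** *There is $\eta=\eta(d,k)\in(0,1]$ with the following property. Let $0<r\le R\le1$ and let $E\subset\mathbb R^d$ have diameter at most $R$. Suppose that for each $u\in E$ some $p\in\Pi$ satisfies*
$$p(u)=0,\qquad[p]_u\ge1,\qquad|p(v)|\le\eta|v-u|^2\quad\text{for all }v\in E\text{ with }|v-u|\ge r.$$
*Then $E$ can be covered by $C(R/r)^{d-1}$ balls of radius $r$.*

*Proof.* Write $p(u+w)=\sum_{i=1}^kH_i(w)$, with $H_i$ homogeneous of degree $i$, and put $a_i=\max_{|e|=1}|H_i(e)|$.

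We first choose a direction. On the compact set of tuples with all $a_i=1$, the function $\max_{|e|=1}\min_i|H_i(e)|$ is continuous. It is positive because a product of nonzero polynomials is nonzero. The normalized $H_i$ are also uniformly Lipschitz on the sphere. Hence there are $c_0,c_1\in(0,1)$, depending only on $d,k$, and a unit vector $e_u$, such that
$$|H_i(w)|\ge c_0a_i\quad\text{for all }i\text{ and all unit }w\text{ within }2c_1\text{ of }\pm e_u.$$
Partition $E$ according to the nearest point to $e_u$ in a fixed finite $c_1$-net of the sphere. It suffices to cover one class, with net point $e$. Set $\eta=c_0/8$.

Let $u$ belong to this class. Call $t\ge r$ *visible* from $u$ if $t=|v-u|$ for some $v\in E$ with $(v-u)/t$ within $c_1$ of $\pm e$. For such $t$, let $i$ maximize $a_it^i$. Since $t\le1$, we have $a_it^i\ge t^2/2$. If $a_jt^j\le\frac{c_0}{2k}a_it^i$ for every $j\ne i$, then $|p(v)|\ge c_0t^2/4$, contrary to the hypothesis. So for some $j\ne i$,
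$$\frac{c_0}{2k}\le\frac{a_j}{a_i}t^{j-i}\le1.$$
This confines $\log t$ to at most $k^2$ intervals of length at most $\log(2k/c_0)$, which depend only on $u$. Thus any family of visible distances with pairwise ratios at least $2$ has at most $K=K(d,k)$ members.

Cover the class by $C(R/r)^{d-1}$ tubes of radius $r$ parallel to $e$. In one tube, take a maximal subset $T_0$ of the class whose $e$-coordinates are $(4r/c_1)$-separated. If two points of $T_0$ have $e$-coordinates differing by $\Delta$, their distance lies in $[\Delta,2\Delta]$ and is visible from both.

Suppose $\#T_0>8^K$. Given $T_j$, let $\Delta_j$ be the length of the interval spanned by its $e$-coordinates. Divide that interval into eight equal parts, and let $T_{j+1}$ consist of the points in a most populated part. Then $\Delta_0,\dots,\Delta_K>0$ and $\Delta_{j+1}\le\Delta_j/8$. From any $u\in T_K$, some distance $t_j\in[\Delta_j/2,2\Delta_j]$ is visible for each $0\le j\le K$. Since $t_{j+1}\le t_j/2$, this is a contradiction.

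Hence $\#T_0\le8^K$. By maximality, the part of the class in the tube is covered by $C$ balls of radius $r$. □

Fix a sheet $\Gamma$. Put $U_i=\Phi^{-1}(X_i)$ if $X_i\in\Gamma$, and leave $U_i$ undefined otherwise. The law $\mu$ of $U_i$ is a sub-probability measure on $Q_0=[-2,2)^d$. Since $\Phi$ is Lipschitz, (1) gives $\mu(\mathcal B(u,r))\le Cr^\alpha$.

Call $u$ *$(\lambda,r)$-degenerate* for a set $S$ if some $p\in\Pi$, called a *witness*, satisfies
$$p(u)=0,\qquad[p]_u\ge\lambda,\qquad|p(v)|\le|v-u|^s\quad\text{for all }v\in S\text{ with }|v-u|\ge r.$$
For $r=0$ we say *$\lambda$-degenerate*. This is a lower bound on a growth function of the kind used for numerical differentiation in [Davydov and Schaback, 2018]. Degeneracy for $S$ implies degeneracy for every subset of $S$. In Secs. 3–5 we write $\ell=\lambda^{1/(s-2)}$.

**Lemma 3.** *(a) Let $0<\lambda\le1$ and let $r\le1$ be a power of two. If every point of $E\subset Q_0$ is $(\lambda,r)$-degenerate for $E$, then $E$ meets at most $C\ell^{-1}r^{1-d}$ dyadic cubes of side $r$.*

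*(b) Assume (1). For $p\in\Pi$, a cube $Q$ of side $h\le1$, and $\varepsilon,\gamma>0$,*
$$\mu\{u\in Q:|p(u)|\le\varepsilon,\ [p]_u\ge\gamma\}\le Ch^{d-1}(\varepsilon/\gamma)^{\theta/2}.$$

*Proof.* (a) Put $R=(\eta\lambda)^{1/(s-2)}$. If $r>R$, the trivial bound $Cr^{-d}$ suffices. Otherwise split $Q_0$ into $CR^{-d}$ pieces of diameter at most $R$. In each piece, Lemma 2 applies to the witnesses divided by $\lambda$. The total is $CR^{-d}(R/r)^{d-1}$.

(b) Put $\delta=(2\varepsilon/(\eta\gamma))^{1/2}$. If $\delta\ge h$, then $\mu(Q)\le Ch^\alpha\le Ch^{d-1}\delta^\theta$. Otherwise split the set into $C$ pieces of diameter at most $h$, and apply Lemma 2 with $r=\delta$ and the polynomials $(p-p(u))/\gamma$. The measure is at most $C(h/\delta)^{d-1}\delta^\alpha=Ch^{d-1}\delta^\theta$. □

For a real function $g$ with $\|g\|_{C^s(Q_0)}\le1$, define
$$E_g(\lambda,h)=\{u\in Q_0:|g(u)|\le h^s,\ [g]_u\ge\lambda\}.$$
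Let $u,v$ lie in this set with $|v-u|\ge h$, and let $p$ be the degree-$k$ Taylor polynomial of $g-g(u)$ at $u$. Then $|p(v)|\le2h^s+|v-u|^s\le3|v-u|^s$. Lemma 3(a), applied with $\lambda/3$, shows that
$$E_g(\lambda,h)\text{ meets at most }C\ell^{-1}r^{1-d}\text{ dyadic cubes of side }r,\qquad h\le r\le1.\tag{6}$$

Taking $h=0$ and $r\to0$ gives $\mu(E_g(\lambda,0))=0$. By Lemma 1, any two fixed sheets therefore have the same second fundamental form at $P$-almost every common point. So $\mathrm{II}$ is well defined.

## 4 Bound on $\mathcal E(\lambda)$ (Theorem 1)

Put
$$\psi(h)=\ell^{-1}\Big(\frac1{nh^{d-1}}+(h^s/\lambda)^{\theta/2}\Big).$$
The two terms agree at $h_*=(\lambda^{\theta/2}/n)^{1/(d-1+s\theta/2)}\le1$. We have $(h_*^s/\lambda)^{\theta/2}=n^{-\kappa}\lambda^{-(d-1)\kappa/s}$ and $\kappa d_*=1+(s-2)(d-1)\kappa/s$. Therefore
$$\psi(h_*)=2\big(n\lambda^{d_*/(s-2)}\big)^{-\kappa}.\tag{7}$$

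We count the sample points in $E_g$ uniformly in $g$. Metric entropy was used in [Arias-Castro et al., 2005] to count uniform random points on smooth graphs. Here we apply the coding of [Kolmogorov and Tikhomirov, 1959] only along the cubes in (6), which saves one dimension.

**Lemma 4.** *Let $d\ge2$, $0<\lambda\le1$ and $t>0$, and let $h\le1$ be a power of two. With probability at least $1-e^{-t}$, every $g$ with $\|g\|_{C^s(Q_0)}\le1$ satisfies*
$$\#\{i:U_i\in E_g(\lambda,h)\}\le Cn\psi(h)+t.$$

*Proof.* We may assume $h\le c\ell$ for a small $c$. Otherwise $\psi(h)\ge c'\ell^{\theta-1}\ge c'$, and the claim is trivial. Put $N=\ell^{-1}h^{1-d}\ge1$.

The dyadic cubes with side in $[h,1]$ that meet $E_g(\lambda,h)$ form a forest under inclusion. Since $d\ge2$, summing (6) over $r$ shows that it has at most $CN$ nodes.

Label each node $Q$, of side $r$ and center $z$, by a polynomial $p_Q$. To form it, take the Taylor polynomial of $g$ at $z$ and round the coefficient of $(u-z)^\beta$ down to a multiple of $r^{s-|\beta|}$. Then
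$$\|\nabla^j(g-p_Q)\|\le Cr^{s-j}\quad\text{on }Q,\qquad0\le j\le k.\tag{8}$$
There are at most $4^d$ roots, each with boundedly many possible labels. By (8), the label of a parent leaves boundedly many possibilities for the label of each child. Each node also has boundedly many possible sets of children. Listing the nodes in breadth-first order shows that at most $e^{C_1N}$ labeled forests arise as $g$ varies.

To each such forest associate the set
$$\Omega=\bigcup_{Q\text{ of side }h}\{u\in Q:|p_Q(u)|\le Ch^s,\ [p_Q]_u\ge\lambda/2\}.$$
By (8) and $h\le c\ell$, it contains $E_g(\lambda,h)$ for every $g$ producing that forest. By Lemma 3(b),
$$\mu(\Omega)\le CNh^{d-1}(h^s/\lambda)^{\theta/2}\le C\psi(h).$$
The number $\zeta$ of $U_i$ in $\Omega$ is binomial, so $\mathbb Ee^\zeta\le e^{2n\mu(\Omega)}$ and
$$\Pr\big(\zeta\ge2n\mu(\Omega)+C_1N+t\big)\le e^{-C_1N-t}.$$
A union bound and $N\le n\psi(h)$ finish the proof. □

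**The estimator.** Proceed in rounds. In each round, choose $J$ sheets whose closed $\sigma$-neighborhoods together contain as many of the remaining observations as possible. For each observation $y$ so covered, choose one of these sheets $\Gamma'$ and a point $x'\in\Gamma'$ with $|x'-y|\le\sigma$. Output $\widehat{\mathrm{II}}(y)=\mathrm{II}_{\Gamma'}(x')$ and remove $y$. When nothing more can be covered, output zero at the remaining points. The choices can be made measurably, since the pairs $(O,f)$ form a compact metrizable set under local $C^2$ convergence.

*Proof of Theorem 1.* Write $\Psi=\Psi(\lambda)$ and note that $n\Psi\ge1$. As $\mathcal E\le1$, we may assume $\Psi\le c_2$ for a small constant $c_2$. Then $\sigma\le c_2\lambda\ell^{2/\theta}\le c_2\ell^s$. Round $\max\{h_*,\sigma^{1/s}\}$ up to a power of two $h\le1$. By (7), $\psi(h)\le C\Psi$.

Let $\Gamma'=\{F=0\}$ be any sheet, with $F$ as in Sec. 2. Say that it *misleads* at $i$ if some $x'\in\Gamma'$ satisfies
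$$|x'-X_i|\le2\sigma\quad\text{and}\quad\|\mathrm{II}_{\Gamma'}(x')-\mathrm{II}(X_i)\|>\lambda.$$
In that case $|F(X_i)|\le C\sigma$. Also, for small $c_2$,
$$\|\mathrm{II}_F(X_i)-\mathrm{II}_F(x')\|\le C\sigma^{\min(1,s-2)}\le\lambda/2.$$
Let $X_i=\Phi(U_i)$ lie on the true sheet $\Gamma$. Lemma 1 gives $[F\circ\Phi]_{U_i}\ge c\lambda$. Divide $F\circ\Phi$ by a large constant, so that its $D-d$ components have $C^s(Q_0)$ norm at most one and modulus at most $\sigma$ at every such $U_i$. Then $U_i\in E_g(c'\lambda,h)$ for one of these components $g$.

Apply Lemma 4 on each of the $J$ true sheets, with $c'\lambda$ in place of $\lambda$ and $t=n\Psi+\log J$. With probability at least $1-e^{-n\Psi}$,
$$\text{no sheet misleads at more than }Cn\Psi\text{ indices.}\tag{9}$$
This event does not involve the corruption.

Let $a_j$ be the number of genuine observations remaining before round $j$, and let $o_j$ be the number of outliers removed in that round. Rounds after termination are counted as empty. The true sheets cover all $a_j$ genuine observations, so
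$$(a_j-a_{j+1})+o_j\ge a_j.$$
Thus $a_{j+1}\le o_j$, and monotonicity gives $Ka_{K+1}\le m$ for every $K\ge1$. The first $K$ rounds use at most $KJ$ sheets. On the event (9), therefore,
$$n\mathcal E(\lambda)\le CKn\Psi+m/K.$$
Take $K=1+\lfloor\sqrt{m/(n\Psi)}\rfloor$. □

## 5 Bound on $\|\widetilde{\mathrm{II}}-\mathrm{II}_M\|$ (Theorem 2)

We first show that the smallest value of (5) is at most $C$. By the Cauchy–Binet formula, some coordinate projection restricted to $T_xM$ has determinant of modulus at least $\binom Dd^{-1/2}$. By the inverse function theorem, $M\cap\mathcal B(x,c)$ lies in a graph over a ball in that coordinate plane, with $C^s$ norm at most $C$. Its Taylor polynomial satisfies the constraints with $t=C$ for $|X_i-x|<c$. It satisfies the others, after enlarging $C$, because $M$ is bounded.

Cover $M$ by boundedly many open balls of radius $1/L$ centered on $M$, and fix a sheet for each. Let $x=\Phi(u)$ lie in one of them. For the optimal $q$, put $F(z)=z''-q(z')$ and $g=F\circ\Phi$. Then
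$$\|g\|_{C^s(Q_0)}\le C,\qquad g(u)=0,\qquad|g(U_i)|\le C|U_i-u|^s.$$
Apply Lemma 1, take the Taylor polynomial at $u$ of a suitable component of $g$, and divide by a constant. This gives
$$\|\widetilde{\mathrm{II}}(x)-\mathrm{II}_M(x)\|>\lambda\ \Longrightarrow\ u\text{ is }c\lambda\text{-degenerate for }\{U_i\}_{i\le n},\tag{10}$$
with a witness whose coefficients are bounded by $C$.

*Proof of (a).* Almost surely the $U_i$ are dense in $S=\operatorname{supp}\mu$, for each chosen sheet. If $x\in\operatorname{supp}P$, then $u\in S$. Suppose the error at $x$ exceeds $\lambda$ for infinitely many $n$. A subsequential limit of the witnesses in (10) shows that $u$ is $c\lambda$-degenerate for $S$. The set of all points of $S$ with this property satisfies Lemma 3(a) for every $r$, so it has finite $\mathcal H^{d-1}$ measure. Let $Z$ be the union of its images under $\Phi$, over the chosen sheets and $\lambda=1,\frac12,\frac13,\dots$. □

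For (b) we use leave-one-out counting, as in [Haussler et al., 1994], and the classical Fekete points. For every finite $T\subset\mathbb R^d$ there are at most $b=\dim\Pi$ points $v_j\in T$ and polynomials $p_j\in\Pi$ such that
$$|p_j|\le1\text{ on }T,\qquad p=\sum_jp(v_j)p_j\ \text{ on }T\quad\text{for all }p\in\Pi.\tag{11}$$
To see this, maximize the modulus of the interpolation determinant for a basis of $\Pi|_T$, and use Cramer's rule.

*Proof of (b).* By (7) and (10), it suffices to prove that, for every power of two $h\le1$,
$$\Pr(U_1\text{ is }\lambda\text{-degenerate for }\{U_i\}_{i\le n})\le C\psi(h).\tag{12}$$
We may assume $n\ge3$. Take two disjoint blocks of $n'=\lfloor(n-1)/2\rfloor$ indices from $\{2,\dots,n\}$, and let $S',S''$ be the corresponding sets of $U_i$. Let $\mathcal Q$ be the family of dyadic cubes of side $h$ that contain a point of $S'$ which is $\lambda$-degenerate for $S'$. By Lemma 3(a), $\#\mathcal Q\le CN$, where $N=\ell^{-1}h^{1-d}$.

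Suppose first that $U_1$ is $\lambda$-degenerate and lies in no cube of $\mathcal Q$. Then it is the only point of $S'\cup\{U_1\}$ in its cube that is $\lambda$-degenerate for $S'\cup\{U_1\}$. By Lemma 3(a), at most $CN$ points have this property. By exchangeability, this case has probability at most $CN/n$.

Now fix a cube $Q$ of side $h$. Call $U_1$ *exposed* if $U_1\in Q$ and $|p(U_1)|>b\max_{S''\cap Q}|p|$ for some $p\in\Pi$, an empty maximum being zero. Apply (11) to $(S''\cup\{U_1\})\cap Q$. Only the points $v_j$ can be exposed relative to the other points, so $U_1$ is exposed with probability at most $b/(n'+1)$.

Next condition on $S''$ and apply (11) to $T=S''\cap Q$. Let $\Pi_0$ be the space of polynomials in $\Pi$ that vanish on $T$. If $U_1\in Q$ is not exposed, then $|p_j(U_1)|\le b$ for all $j$, and all of $\Pi_0$ vanishes at $U_1$. Apply Lemma 3(b) to a basis of $\Pi_0$ and let $\varepsilon\to0$. Outside a null event, we then also have $[p^0]_{U_1}=0$ for all $p^0\in\Pi_0$.

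A witness for $U_1$ has the form $p=\sum_jp(v_j)p_j+p^0$, with $p^0\in\Pi_0$ and $|p(v_j)|\le Ch^s$. Hence $[p_j]_{U_1}\ge c\lambda h^{-s}$ for some $j$. A second use of Lemma 3(b) gives
$$\Pr(U_1\in Q\text{ and }U_1\text{ is }\lambda\text{-degenerate for }S'')\le C\Big(\frac1n+h^{d-1}(h^s/\lambda)^{\theta/2}\Big).$$
The family $\mathcal Q$ is independent of $(U_1,S'')$. Summing over its at most $CN$ cubes proves (12). □

**The strong density case.** Suppose that $\mu$ dominates $c_0$ times Lebesgue measure on a subset of $\mathcal B(u,\epsilon)$ of volume at least $c_0\epsilon^d$, where $\epsilon\le1$. Allow constants to depend on $c_0$. By compactness there is $c_3>0$ such that each $p\in\Pi$ with $\sup_{\mathcal B(u,\epsilon)}|p|=1$ satisfies $|p|\ge2c_3$ on half of this subset.

Take a finite $c_3$-net of these polynomials. With probability at least $1-Ce^{-cn\epsilon^d}$, the sample hits the corresponding half for every member of the net. Every witness at $u$ is then bounded by $\epsilon^s/c_3$ on the ball, so $[p]_u\le C\epsilon^{s-2}$. By (10), the error at $x$ is at most $C\epsilon^{s-2}$.

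For $s=3$ this is the rate of [Kim et al., 2013]. If the hypothesis holds at all points, taking $\epsilon=C(\log n/n)^{1/d}$ and a union bound over the sample gives the noiseless rate of [Aamari and Levrard, 2019].

## 6 Bounding $\mathcal E(\lambda)$ from below (Theorem 3)

We place the data in thin slabs, bend the manifold across them, and hide the bending under small random bumps. The sampling distribution is perturbed jointly with the function, a device used in a different problem by [Robins et al., 2009].

**The manifolds.** Put $a=1/(2\sqrt d)$ and take $0<h\le\ell/2$ with $\ell\le a$. In $[0,a]^d$ take a grid of $\lfloor a/\ell\rfloor^d$ cubes $B$ of side $\ell$, called *blocks*, with centers $z_B$. In the concentric cube of side $\ell/2$ in each block, place $\lfloor\ell/(2h)\rfloor^{d-1}$ non-overlapping cubes $Q$ of side $h$, with centers $z_Q$ on the hyperplane $u_1=z_{B,1}$. The *core* of $Q$ is the concentric box with half-width
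$$\delta=\tfrac14(h^s/\ell^{s-2})^{1/2}\le h/4$$
in the first coordinate and $h/4$ in the others. The number of cores lies between $c\ell^{-1}h^{1-d}$ and $\ell^{-1}h^{1-d}$.

Fix a smooth $\chi$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For $\omega_B\in\{\pm1\}$ and $\xi_Q\in[-1,1]$, define
$$f(u)=c_4\sum_B\omega_B\ell^{s-2}(u_1-z_{B,1})^2\chi\Big(\frac{u-z_B}\ell\Big)+c_4\sum_Q\xi_Qh^s\chi\Big(\frac{u-z_Q}h\Big).$$
The supports within each sum are disjoint. So $\|f\|_{C^s}\le\frac12$ for a suitable $c_4=c_4(d,s)\le1$, and the graph of $(f,0,\dots,0)$ is a sheet. On a core,
$$\frac{f(u)}{c_4h^s}=\xi_Q+\omega_B\frac{(u_1-z_{B,1})^2}{16\delta^2},\tag{13}$$
where the last term has modulus at most $1/16$.

In this section we set $\ell=(\lambda/c_4)^{1/(s-2)}$. Over the core,
$$\langle\mathrm{II}(e_1,e_1),e_{d+1}\rangle=\frac{2\lambda\omega_B}{(1+(\partial_1f)^2)^3}.$$
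This has modulus greater than $\lambda$, since $(5/4)^3<2$. An estimate with error at most $\lambda$ at such a point therefore reveals $\omega_B$.

**The distributions.** Choose $0<w\le h^{d-1}\min\{\delta^\theta,\ell\}$. Let $\nu$ spread mass $w$ uniformly over each core, which uses total mass at most one. Spread the remaining mass uniformly over $[-a,0]^d$, where $f=0$.

On the cores, $\nu\le2^{d-1}\nu_1\otimes\mathrm{Leb}_{d-1}$. Here $\nu_1$ spreads mass $w_0=wh^{1-d}$ over each of a family of intervals of length $2\delta$, whose centers are $\ell$ apart. If $r\le\delta$, an interval of length $2r$ has $\nu_1$-mass at most $w_0r/\delta\le r^\theta$. If $\delta\le r\le1$, its mass is at most $w_0(2r/\ell+2)\le4r^\theta$. Hence $\nu(\mathcal B(u,r))\le C(d)r^\alpha$.

To generate $X_i$, draw a latent point $V_i\sim\nu$. If it lies in a core and $|f(V_i)|>c_4h^s/2$, replace it by an independent uniform point of $[-a,0]^d$. Otherwise *accept* it. Lift the result to the graph. For each $(\omega,\xi)$ the $X_i$ are independent with a common law, which is dominated by the lift of $\nu$ plus the uniform law on $[-a,0]^d$. This law belongs to $\mathcal P_\alpha$.

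Take the $\omega_B$ and $\xi_Q$ to be independent and uniform, and condition on the latent points. Suppose that a core contains exactly one of them. By (13), that point is accepted with probability $1/2$. Given acceptance, its height is uniform on $[-c_4h^s/2,c_4h^s/2]$. Neither fact depends on $\omega_B$, so such a core carries no information about $\omega_B$.

*Proof of (a).* We treat the two terms of $\Psi$ separately. Each time we bound the average risk, which is at most the supremum.

For the first term, take
$$h=\min\{h_*,\ell/2\},\qquad w=\min\{1/n,\ h^{d-1}\delta^\theta,\ h^{d-1}\ell\}.$$
The adversary deletes every $X_i$ whose latent point shares a core with another latent point. This is an admissible corruption, as the adversary can draw the latent points from their conditional law given the sample. The latent points and the retained data are jointly independent of $\omega$. So at a retained, accepted core point, any estimator errs by more than $\lambda$ with probability at least $1/2$.

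Each core yields such a point with probability $\frac12nw(1-w)^{n-1}\ge nw/(2e)$. Therefore
$$\mathbb E\,\mathcal E(\lambda)\ge c\ell^{-1}h^{1-d}w=c\min\Big\{\frac1{n\ell h^{d-1}},\ \frac{\delta^\theta}\ell,\ 1\Big\}.\tag{14}$$
If $h=h_*$, then by (7) the first two entries are comparable to the first term of $\Psi$. If $h=\ell/2<h_*$, the first entry is larger than before, and the second is at least $c\ell^{\theta-1}\ge c$.

For the second term, let $\sigma>0$ and take
$$\xi=0,\qquad h=\min\{\sigma^{1/s},\ell/2\},\qquad w=h^{d-1}\min\{\delta^\theta,\ell\}.$$
All points are accepted and have height at most $\sigma$ in modulus. The adversary sets every height to zero, so the data are again independent of $\omega$. The risk is at least half the total mass of the cores, which is at least
$$c\min\{\delta^\theta/\ell,1\}\ge c'\min\{\lambda^{-1/(s-2)}(\sigma/\lambda)^{\theta/2},1\}.\qquad\square$$

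*Proof of (b).* Return to uniform $\xi$. Take $h=\frac12\ell^{1+2(1-\theta)/(s\theta)}$, so that $c\ell\le\delta^\theta\le\ell$, and take $w=h^{d-1}\delta^\theta$. The cores have total mass at least $c$. With $\rho=n\ell^{(d+d_*)/2}$,
$$(\ell/h)^{d-1}(nw)^2\le n^2\ell^{d+1}h^{d-1}\le\rho^2.$$
Given that $V_i$ lies in a core of $B$, the probability that some core of $B$ contains two latent points is at most
$$nw+(\ell/h)^{d-1}(nw)^2\le\rho+\rho^2.$$
The hypothesis on $\lambda$ makes this at most $1/2$. When no core of $B$ contains two latent points, the uncorrupted sample is conditionally independent of $\omega_B$. The point $V_i$ is then accepted with probability $1/2$, and the estimate there errs with conditional probability at least $1/2$. Averaging over $i$ gives $\mathbb E\,\mathcal E(\lambda)\ge c$. □

*Proof of (c).* The uniform law on $\{0\}\times[0,a]^{d-1}\times\{0\}^{D-d}$ satisfies (1) for $\alpha\le d-1$. For small $c$, it lies on both sheets given by $f(u)=\pm cu_1^2\chi(u/2)$. Their second fundamental forms differ at every point of its support. □

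The last example also shows that the set $Z$ in Theorem 2(a) must be allowed to have positive $\mathcal H^{d-1}$ measure, whatever the estimator.

## References

[Aamari and Levrard, 2018] Aamari, E. and Levrard, C. (2018). Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete & Computational Geometry*, 59. arXiv:1512.02857.

[Aamari and Levrard, 2019] Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics*, 47(1). arXiv:1705.00989.

[Arias-Castro et al., 2005] Arias-Castro, E., Donoho, D. L., Huo, X., and Tovey, C. A. (2005). Connect the dots: how many random points can a regular curve pass through? *Advances in Applied Probability*, 37(3).

[Boricaud and Buet, 2025] Boricaud, C. and Buet, B. (2025). A varifold-type estimation for data sampled on a rectifiable set. arXiv:2501.16315.

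[Davydov and Schaback, 2018] Davydov, O. and Schaback, R. (2018). Minimal numerical differentiation formulas. *Numerische Mathematik*, 140. arXiv:1611.05001.

[Haussler et al., 1994] Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2).

[Kim et al., 2013] Kim, K. I., Tompkin, J., and Theobalt, C. (2013). On the convergence of the estimate of the second fundamental form. Supplement to Curvature-aware regularization on Riemannian submanifolds, *Proc. ICCV*.

[Kolmogorov and Tikhomirov, 1959] Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2).

[Martikainen and Orponen, 2018] Martikainen, H. and Orponen, T. (2018). Characterising the big pieces of Lipschitz graphs property using projections. *Journal of the European Mathematical Society*, 20(5). arXiv:1411.7356.

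[Robins et al., 2009] Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

[Yomdin, 2021] Yomdin, Y. (2021). Higher derivatives of functions vanishing on a given set. arXiv:2108.02459.
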